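# Short Certificates for Causal Relations under Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal relation shared by all directed acyclic graphs in a Markov equivalence class follows from conditional independence tests. We ask how many test outcomes are needed to prove one such relation to someone who knows nothing about the graph. Verifying the whole class on $n$ variables can take exponentially many tests. We show that $n+2$ tests prove any definite relation, and that the cost depends sharply on its type in the classification of Fang et al. (2022). Suppose the treatment has $d$ neighbors and the largest clique containing it has size $\omega$. A definite non-cause has a certificate of at most $\omega+3$ tests, and an implicit cause has one of at most $\min(d+6,2\omega+5)$ tests. Both certificates remain valid in the presence of hidden variables. An explicit cause, however, can require $n-3$ tests when $\omega=3$, and a possible cause can require $\Theta(n^22^n)$ tests. The bounds $\omega+3$, $d+6$ and $n+2$ are optimal up to additive constants.

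## 1 Introduction

Causal conclusions drawn from observational data often have to be defended one at a time. An analyst may learn a network on thousands of genes and report that one gene regulates another. A reader has little reason to trust the entire network, and will want to know which facts about the data support this particular conclusion.

When causal relations are represented by a directed acyclic graph (DAG), independence tests determine only a Markov equivalence class, represented by a completed partially directed acyclic graph (CPDAG). Fang et al. (2022) call a treatment $X$ a *definite cause* of a target $Y$ if $X$ has a directed path to $Y$ in every DAG of the class. It is a *definite non-cause* if it has such a path in none of them, and a *possible cause* otherwise. They further divide the definite causes in two. An *explicit cause* has a directed path to the target in the CPDAG itself. An *implicit cause* does not, so no single path accounts for it.

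There are three familiar ways to support such a conclusion. The first is to verify the whole class, which takes a number of tests exponential in the size of the largest undirected clique (Zhang et al., 2024; Franquesa Monés et al., 2026). The second is to use the local criteria of Fang et al. (2022). These need one test for a non-cause or an explicit cause, and a further test per maximal clique of siblings for an implicit cause. However, they take the parents and siblings of $X$ in the CPDAG as known, and these can depend on distant parts of the graph. The third is to exhibit a small pattern of independencies, such as a Y-structure (Mani et al., 2006). Such patterns need no knowledge of the graph, but they miss some definite relations.

In this paper, we study the shortest self-contained proof of a causal relation. A *certificate* is a set of test outcomes that forces the relation in every DAG consistent with them. Our bounds are summarized below. Each lower bound holds on a specific family of graphs, and a *pairwise* test concerns two single variables given a set.

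| Type of relation | Tests that always suffice | Tests that can be necessary |
|---|---|---|
| Definite non-cause | $\omega+3$ pairwise | $\omega-2$ |
| Implicit cause | $d+6$ pairwise, or $2\omega+5$ | $d-2$, with $d=\omega$ |
| Explicit cause | $n+2$ pairwise | $n-3$ with $\omega=3$; $(n-3)/2$ pairwise with $d=1$ |
| Possible cause | all $\binom n2 2^{n-2}$ pairwise | $\binom{n-1}2 2^{n-4}$ |

Once the local structure is no longer given, the two kinds of definite cause therefore change places. An implicit cause always has a proof whose length depends only on the neighborhood of the treatment. An explicit cause can require a separate test for nearly every variable.

Section 2 defines certificates and reviews related work. Section 3 proves two structural lemmas, from which Section 4 builds the certificates. Section 5 gives the lower bounds, Section 6 gives a checking algorithm, and Section 7 concludes. Graph terminology and proofs are in Appendices A and B.

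## 2 Preliminaries and Related Work

We write $pa$, $sib$ and $an$ for parents, siblings (undirected neighbors) and ancestors. Every vertex is its own ancestor, and we abbreviate $\mathbf S\cup\{Z\}$ to $\mathbf S\cup Z$.

### 2.1 Causal DAG Models

The statement $\mathbf A\perp\mathbf B\mid\mathbf S$ means that $\mathbf S$ d-separates $\mathbf A$ from $\mathbf B$. We assume the causal Markov condition, faithfulness and no selection bias, so d-separation coincides with conditional independence. Two DAGs have the same d-separations if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990).

Throughout, $\mathcal G^*$ is a CPDAG over a set $\mathbf V$ of $n$ variables, $[\mathcal G^*]$ is its class, and $X\ne Y$ are the treatment and the target. We put $\mathbf P=pa(X,\mathcal G^*)$. The number of neighbors of $X$ is $d$, and the size of the largest clique of the skeleton containing $X$ is $\omega$.

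### 2.2 Tests and Certificates

A *test* is a triple $(\mathbf A,\mathbf B\mid\mathbf S)$ of disjoint subsets of $\mathbf V$ with $\mathbf A,\mathbf B\neq\emptyset$. It is *pairwise* if $\mathbf A$ and $\mathbf B$ are singletons, which we then call its *endpoints*. A DAG *agrees* with $\mathcal G^*$ on a test if the d-separation has the same truth value in it as in the DAGs of $[\mathcal G^*]$.

**Definition 1 (Certificate).** Let $X$ be a definite cause (definite non-cause) of $Y$. A set of tests is a *certificate* if $X$ is (is not) an ancestor of $Y$ in every DAG over $\mathbf V$ that agrees with $\mathcal G^*$ on these tests. It is *robust* if the same holds for every agreeing DAG over a finite superset of $\mathbf V$. If $X$ is a possible cause of $Y$, a certificate must force $X$ to be a possible cause of $Y$ in the class of every agreeing DAG over $\mathbf V$.

A robust certificate does not rely on the absence of hidden variables. A certificate for an explicit or implicit cause proves that $X$ causes $Y$, and need not establish the subtype.

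The tests performed by an algorithm that always identifies the type correctly form a certificate. Our lower bounds therefore apply to all such algorithms, even those that are given a correct but untrusted guess of $\mathcal G^*$.

### 2.3 Related Work

Our certificates are verified with the following known rules. The first two are due to Spirtes et al. (1999) and Claassen and Heskes (2011). The third is used by Entner et al. (2013) and Magliacane et al. (2016).

**Lemma 1.** *In any DAG, let $U,W,Z$ be distinct vertices outside $\mathbf S$.*

- **(R1)** *If $U\perp W\mid\mathbf S$ and $U\not\perp W\mid\mathbf S\cup Z$, then $Z\notin an(U\cup W\cup\mathbf S)$.*
- **(R2)** *If $U\not\perp W\mid\mathbf S$ and $U\perp W\mid\mathbf S\cup Z$, then $Z\in an(U\cup W\cup\mathbf S)$.*
- **(R3)** *If $U\perp W\mid\mathbf S$, then every directed path from $U$ to $W$ meets $\mathbf S$.*
- **(R4)** *If every vertex of a set $\mathbf K$ is a proper ancestor of some vertex of $\mathbf K\cup\mathbf R$, then $\mathbf K\subseteq an(\mathbf R)$.*

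Fang et al. (2022) and Chen et al. (2021) point out that rules such as (R1), used on their own, miss some definite relations. Claassen and Heskes (2011) obtain all invariant edge marks of a partial ancestral graph by chaining such statements with one further rule. They observe that one minimal independence often covers a long path, but their derivations may still range over the whole graph. We know of no earlier general bound independent of $n$, and no earlier lower bound, on the length of a certificate for one relation.

Shiragur et al. (2024) and Franquesa Monés et al. (2026) learn ancestral sets by testing for descendants of colliders, and the cuts of Section 4.3 use this idea. Proposition 4 adapts the missing-edge construction of Zhang et al. (2024). Zheng et al. (2024) extend the local criteria to background knowledge, again starting from a learned local structure. Choo and Shiragur (2023) verify selected edges by interventions, and Burkovskaya and Starkov (2026) use collider certificates in a model of persuasion.

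## 3 An Anatomy of Ancestors and Siblings

### 3.1 The Spine of a Vertex

An edge into $X$ may be oriented only after many applications of the rules of Meek (1995). The next lemma allows us to skip the intermediate steps.

**Lemma 2 (Spine).** *Suppose $Z$ has a parent in every DAG of $[\mathcal G^*]$. Then some $\mathcal G\in[\mathcal G^*]$ contains a directed path $Z_r\to\cdots\to Z_0=Z$, with $r\ge0$, that has the following properties. Here $\mathbf D=pa(Z_r)$, and $f(U)=\min\{i:U\to Z_i\}$ for each parent $U$ of a vertex on the path.*

- **(a)** *$pa(Z_i)\subseteq pa(Z_{i+1})\cup Z_{i+1}$ for every $i<r$.*
- **(b)** *$\mathbf D$ contains non-adjacent vertices $A,B$ such that $B$ has no child in $an(\mathbf D)$.*
- **(c)** *Every $Z_j$ with $j\ge1$ has a parent $U$ with $f(U)>f(Z_j)$.*

We call this path the *spine*, and put $\mathbf N=\mathbf D\cup pa(B)$. Property (b) gives, for every $i$,

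$$A\perp B\mid\mathbf N\setminus\{A,B\},\qquad A\not\perp B\mid(\mathbf N\setminus\{A,B\})\cup Z_i. \tag{1}$$

By (R1), these two tests prove that $Z_i\notin an(\mathbf N)$. The parents of $Z$ outside $\mathbf N$ form a clique on the spine, and property (c) lets us handle each of them with one more test.

**Proposition 1.** *If $\mathbf P\ne\emptyset$, there are a clique $\mathbf K\subseteq\mathbf P$ and at most $|\mathbf K|+3$ pairwise tests such that $X\notin an(\mathbf P)$ in every DAG agreeing with $\mathcal G^*$ on them, with or without hidden variables.*

**Example 1.** Consider $A\to Z_r\leftarrow B$ followed by a path $Z_r\to\cdots\to Z_0$, with $r\geq1$. Orienting the last edge takes $r$ applications of Meek's first rule. The four outcomes $A\perp B$, $A\not\perp B\mid Z_0$, $A\perp Z_0\mid Z_1$ and $A\not\perp Z_0$ prove that $Z_0$ does not cause $Z_1$, whatever $r$ is.

### 3.2 Two Cliques of Siblings

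The siblings of $X$ induce a chordal graph, which may be large even when $\omega$ is small. The following lemma selects two cliques that are enough for a certificate. It is a variant of Dirac's (1961) theorem on simplicial vertices, in the spirit of Berry and Bordat (1998). The feature we need is that both separators are minimal for the same pair of vertices.

**Lemma 3.** *Let $\mathcal F$ be a chordal graph and $\mathbf C$ a vertex set that is not a clique. There are non-adjacent $A_1,A_2\in\mathbf C$ and minimal separators $\mathbf S_1,\mathbf S_2$ of $A_1$ and $A_2$ such that $\mathbf M_i\cup\mathbf S_i$ is a clique for $i=1,2$. Here $\mathbf M_i$ consists of the vertices of $\mathbf C$ in the component of $\mathcal F-\mathbf S_i$ containing $A_i$.*

## 4 Certificates for Types of Causal Relations

### 4.1 Definite Non-Causes

Proposition 1 supplies what the local criterion for non-causes takes for granted.

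**Theorem 1.** *If $X$ is a definite non-cause of $Y$, there is a robust certificate of at most $\omega+3$ pairwise tests.*

### 4.2 Implicit Causes

For an implicit cause we certify a set containing $X$ in which every vertex causes another vertex of the set, the target, or a vertex of $\mathbf P$. Acyclicity and Proposition 1 then leave the target as the only place where a chain of effects of $X$ can end.

**Theorem 2.** *If $X$ is an implicit cause of $Y$, there is a robust certificate of at most $d+6$ pairwise tests. There is also a robust certificate of at most $2\omega+5$ tests, all but at most two of which are pairwise.*

**Example 2.** In the respiratory disease network used by Fang et al. (2022), smoking is an implicit cause of dyspnoea through lung cancer and bronchitis. Here $\mathbf P=\emptyset$, and the certificate is

$$\mathrm{Smok}\perp\mathrm{Dysp}\mid\{\mathrm{Lung},\mathrm{Bronc}\},\quad \mathrm{Smok}\not\perp\mathrm{Dysp}\mid\mathrm{Lung},\quad \mathrm{Smok}\not\perp\mathrm{Dysp}\mid\mathrm{Bronc},$$

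$$\mathrm{Lung}\perp\mathrm{Bronc}\mid\mathrm{Smok},\qquad \mathrm{Lung}\not\perp\mathrm{Bronc}.$$

This basic pattern appears in Claassen and Heskes (2011, Example 2). Theorem 2 shows that a short extension of it covers every implicit cause.

These certificates also involve few variables.

**Corollary 1.** *If $\mathcal G^*$ has maximum degree $\Delta$, every definite non-cause and every implicit cause has a robust certificate involving at most $3\Delta+2$ variables.*

### 4.3 Explicit Causes

An explicit cause need not have a robust certificate. In $X\to Y\leftarrow W$, the edge $X\to Y$ can be replaced by a hidden common cause without changing any test outcome.

**Definition 2 (Cut).** Let $A,B$ be non-adjacent vertices with a common child. Their *cut* is the set of vertices that are not descendants of any of their common children.

Cuts are the same in all DAGs of the class (Appendix B.6). A definite cause whose paths to the target leave no cut has a short robust certificate.

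**Proposition 2.** *If $X$ is a definite cause of $Z$ and every cut containing $X$ contains $Z$, this relation has a robust certificate of at most $\omega+2$ pairwise tests.*

When a causal path leaves a cut, we spend one test on each variable outside the cut to exclude it as a confounder. This has to be done only once, however long the path is.

**Theorem 3.** *Every explicit cause has a certificate of at most $n+2$ pairwise tests. The same bound holds for implicit causes and definite non-causes.*

## 5 Lower Bounds

The next theorem allows arbitrary tests and does not require robustness.

**Theorem 4.** *For every $k\ge2$ and each of the following cases, there is a CPDAG for which every certificate has at least $k$ tests.*

- **(a)** *$X$ is a definite non-cause of $Y$, with $\omega=k+2$ and $n=k+5$.*
- **(b)** *$X$ is an implicit cause of $Y$, with $d=\omega=k+2$ and $n=k+4$.*
- **(c)** *$X$ is an explicit cause of $Y$, with $\omega=3$ and $n=k+3$.*

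In (a) and (b), each of $k$ apparent parents of $X$ could be a common effect that imitates an edge when conditioned on. In (c), each of $k$ apparent effects could be a confounder. No test excludes two of these possibilities.

It follows that no collection of sound patterns with a bounded number of test outcomes is complete, for any of the three definite types. When $\omega$ is bounded, such collections exist for non-causes and implicit causes, but still not for explicit causes.

Pairwise tests have further limitations.

**Proposition 3.**

- **(a)** *For every $n\ge4$, there is an explicit cause with $d=1$, in a CPDAG whose skeleton is a tree, for which every certificate of pairwise tests has size at least $(n-3)/2$.*
- **(b)** *For every $d\ge2$, there is an implicit cause with $\omega=2$ for which every robust certificate of pairwise tests has size greater than $d/4$.*

By (b), the second bound of Theorem 2 cannot be achieved with pairwise tests alone. Finally, proving that a relation is undetermined can take a constant fraction of all pairwise tests.

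**Proposition 4.** *In the complete CPDAG on $n\ge4$ vertices, every certificate that $X$ is a possible cause of $Y$ has at least $\binom{n-1}{2}2^{n-4}$ tests.*

## 6 An Algorithm

Suppose a candidate CPDAG comes from an expert or a learning method and asserts a definite relation between $X$ and $Y$. The relation can be checked as follows.

1. Read its type from the candidate.
2. Construct the certificate of Theorem 1, 2 or 3 for the candidate.
3. Perform its tests, and accept if every outcome is the one the candidate predicts.

**Corollary 2.** *Given an independence oracle, this procedure runs in polynomial time and accepts whenever the candidate is correct. Whenever it accepts, the asserted relation holds in the true DAG, however wrong the candidate is elsewhere. If the candidate asserts a non-cause or an implicit cause, this remains true when the true DAG has hidden variables.*

## 7 Concluding Remarks

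We have determined the worst-case length of a proof of a definite causal relation up to an additive constant. Non-causes and implicit causes have proofs whose length is independent of the number of variables. Explicit causes can be much harder to establish, although they are the easiest to read from a CPDAG.

Our bounds concern exact test outcomes, and they count the cost of checking a conclusion rather than of discovering it. For implicit causes, the worst case as a function of $\omega$ alone is located only between $\omega-2$ and $2\omega+5$. Also, our certificates are guaranteed to exist only when the observed independencies are those of a DAG. Whether identifiable relations in general ancestral graphs have equally short certificates is left open.

## Appendix A: Graph Terminology

A *clique* is a possibly empty set of pairwise adjacent vertices. A set $\mathbf U$ is *ancestral* if $an(\mathbf U)=\mathbf U$. Its *moral graph* is the undirected graph on $\mathbf U$ in which two vertices are joined if they are adjacent or have a common child in $\mathbf U$. An edge $U\to W$ is *covered* if $pa(W)=pa(U)\cup U$. In an undirected graph, a *minimal separator* of two non-adjacent vertices is an inclusion-minimal, possibly empty, set of other vertices that meets every path between them.

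## Appendix B: Detailed Proofs

We use the following published results.

- **(F1)** $\mathbf A\perp\mathbf B\mid\mathbf S$ if and only if $\mathbf S$ separates $\mathbf A$ from $\mathbf B$ in the moral graph of $an(\mathbf A\cup\mathbf B\cup\mathbf S)$ (Lauritzen et al., 1990). In particular, a set of non-descendants of $U$ that contains $pa(U)$ d-separates $U$ from its other non-descendants.
- **(F2)** Reversing a covered edge gives a Markov equivalent DAG (Chickering, 1995).
- **(F3)** In a CPDAG, no partially directed cycle contains a directed edge, the undirected part is chordal, and every parent of a vertex is a parent of its siblings (Andersson et al., 1997).
- **(F4)** For every clique $\mathbf Q\subseteq sib(X,\mathcal G^*)$, some DAG of the class has $pa(X)=\mathbf P\cup\mathbf Q$ (Maathuis et al., 2009, Lemma 3.1, together with (F3)).
- **(F5)** If $X$ is a definite non-cause of $Y\notin\mathbf P$, then $X\perp Y\mid\mathbf P$. If $X$ is not an explicit cause of $Y\notin\mathbf P\cup sib(X,\mathcal G^*)$, then $X\perp Y\mid\mathbf P\cup sib(X,\mathcal G^*)$ (Fang et al., 2022, Theorems 2 and 3).
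- **(F6)** Every minimal separator in a chordal graph is a clique (Dirac, 1961).

### B.1 Proof of Lemma 1

If $Z\in an(U\cup W\cup\mathbf S)$, both tests are decided in the same moral graph, where enlarging a separator preserves separation. This proves (R1). If $Z\notin an(U\cup W\cup\mathbf S)$, a path avoiding $\mathbf S$ in the smaller moral graph also avoids $Z$ and persists in the larger one. This proves (R2). A directed path avoiding $\mathbf S$ is active, which gives (R3). Rule (R4) follows from finiteness and acyclicity. ∎

### B.2 Proof of Lemma 2

Choose $\mathcal G\in[\mathcal G^*]$ minimizing $|an(Z)|$, and fix a topological order. Start from $Z_0=Z$. If $Z_i$ has parents and its last parent is adjacent to all its other parents, let $Z_{i+1}$ be that last parent. Otherwise stop with $r=i$. For $i<r$, the other parents of $Z_i$ precede $Z_{i+1}$ and are adjacent to it, which proves (a).

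Write $\mathbf L=\{Z_1,\dots,Z_r\}$. Iterating (a) shows that every parent of a spine vertex lies in $\mathbf L\cup\mathbf D$. Hence $an(Z)=Z\cup\mathbf L\cup an(\mathbf D)$, a disjoint union. It also shows that, for $j\geq1$ and $U\in\mathbf D$,

$$Z_j\to Z_i\iff f(Z_j)\le i<j,\qquad\quad U\to Z_i\iff f(U)\le i\le r. \tag{2}$$

Suppose (c) fails. Take the least $j\ge1$ for which it fails, and put $e=f(Z_j)$. We claim that for $i=j,j-1,\dots,e$,

$$pa(Z_i)=pa(Z_j)\cup\{Z_{i+1},\dots,Z_j\},\quad\text{and } f(U)\le e\text{ for all }U\in pa(Z_i). \tag{3}$$

For $i=j$ this is the failure of (c). Assume (3) for some $i>e$. Then $f(Z_i)\le e$. For $i=j$ this is the definition of $e$. For $i<j$, minimality of $j$ gives a parent $U$ of $Z_i$ with $f(Z_i)<f(U)\le e$. By (2), every vertex of $pa(Z_i)\cup Z_i$ is therefore a parent of $Z_{i-1}$. By (a) there are no others, so (3) holds for $i-1$.

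Now reverse $Z_j\to Z_{j-1},\dots,Z_j\to Z_e$ in this order. By (3), each edge is covered when its turn comes, so the result is in the class by (F2). In the resulting DAG, $Z_j$ has no child in $an(Z,\mathcal G)$, and $an(Z,\mathcal G)\setminus Z_j$ is ancestral. Thus $Z$ has fewer ancestors, a contradiction. This proves (c).

The vertex $Z_r$ has a parent, by (c) if $r\ge1$ and by assumption if $r=0$. Since the construction stopped, its last parent $B$ is not adjacent to some other parent $A$. No vertex of $an(\mathbf D)$ comes after $B$, which proves (b). ∎

We record two consequences. First, $\mathbf N\subseteq an(\mathbf D)$ contains $pa(B)$ and no proper descendant of $B$. So the independence in (1) follows from (F1). The dependence in (1) holds because $Z_i$ is a descendant of the collider on $A\to Z_r\leftarrow B$.

Second, applying (c) repeatedly gives, for each $Z_j\in\mathbf L$, a directed path from a vertex of $\mathbf D$ to $Z_j$. Its remaining vertices lie in $\mathbf L$, and $f$ strictly decreases along it. We call it an *entry path* of $Z_j$.

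### B.3 Proofs of Proposition 1 and Theorem 1

Apply Lemma 2 with $Z=X$. Let $\mathbf P'=pa(X,\mathcal G)\supseteq\mathbf P$ and $\mathbf K=\mathbf P'\cap\mathbf L$. By (2), $\mathbf K\cup X$ is a clique, and $\mathbf P'\setminus\mathbf K\subseteq\mathbf N$. Take the two tests (1) with $i=0$. If $r=0$, then $\mathbf K=\emptyset$ and no further tests are needed.

If $r\ge1$, then $\mathbf K\neq\emptyset$. On an entry path of $W\in\mathbf K$, every vertex before $W$ has $f>0$ and so lies outside $\mathbf P'$. In particular, $\mathbf D\setminus\mathbf P'\ne\emptyset$. Choose $U\in\mathbf D\setminus\mathbf P'$ with the smallest value of $f$. By (2), we may replace the first vertex of each of these entry paths by $U$. Appending $W\to X$ then gives a directed path from $U$ to $X$ that meets $\mathbf P'$ only in $W$. Together with (F1), this gives

$$U\perp X\mid\mathbf P',\qquad U\not\perp X\mid\mathbf P'\setminus W\quad(W\in\mathbf K).$$

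Add these $|\mathbf K|+1$ tests.

In any agreeing DAG, (R1) gives $X\notin an(\mathbf N)$, while (R2) and (R4) give $\mathbf K\subseteq an(X\cup\mathbf N)$. If $X$ were an ancestor of some $W\in\mathbf K$, acyclicity would force $W\in an(\mathbf N)$ and hence $X\in an(\mathbf N)$. Thus $X\notin an(\mathbf P')$. Every DAG of the class agrees on the tests, so all edges from $\mathbf P'$ to $X$ are directed in $\mathcal G^*$, and $\mathbf P'=\mathbf P$. This proves Proposition 1.

For Theorem 1, take these tests if $\mathbf P\ne\emptyset$. If $Y\notin\mathbf P$, add $X\perp Y\mid\mathbf P$, which holds by (F5). In an agreeing DAG, a directed path from $X$ to $Y$ would meet $\mathbf P$, either because $Y\in\mathbf P$ or by (R3). This is impossible. There are at most $|\mathbf K|+4\le\omega+3$ tests. ∎

### B.4 Proof of Lemma 3

We use induction on the number of vertices. Let $B\in\mathbf C$ be non-adjacent to some other vertex of $\mathbf C$. For a connected set $\boldsymbol\Gamma\ni B$, let $\mathbf S$ be its set of outside neighbors and put $\mathbf C'=\mathbf C\setminus(\boldsymbol\Gamma\cup\mathbf S)$. Choose $\boldsymbol\Gamma$ maximal subject to $\mathbf C'\ne\emptyset$. We say that $(\boldsymbol\Gamma,\mathbf S,\mathbf C')$ is *grown from* $B$.

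Every vertex of $\mathbf S$ is adjacent to all of $\mathbf C'$, since otherwise it could be added to $\boldsymbol\Gamma$. Hence $\mathbf S$ is a minimal separator of any vertex of $\boldsymbol\Gamma$ and any vertex of $\mathbf C'$. It is a clique by (F6).

Suppose $\mathbf C'$ is not a clique for some grown triple. Apply the induction hypothesis to $\mathcal F-(\boldsymbol\Gamma\cup\mathbf S)$ and $\mathbf C'$, obtaining $A_i$, $\mathbf S_i'$ and $\mathbf M_i$. Put $\mathbf S_i=\mathbf S_i'\cup\mathbf S$. This set separates $A_1$ from $A_2$ in $\mathcal F$ and gives the same $\mathbf M_i$. It is minimal because $\mathbf S_i'$ was minimal and each vertex of $\mathbf S$ is a common neighbor of $A_1$ and $A_2$. So it is a clique by (F6). Since $\mathbf M_i\subseteq\mathbf C'$ is completely joined to $\mathbf S$, the set $\mathbf M_i\cup\mathbf S_i$ is a clique.

Otherwise, $\mathbf C'\cup\mathbf S$ is a clique for every grown triple. Grow $(\boldsymbol\Gamma_1,\mathbf S_1,\mathbf C_1)$ from $B$ and pick $A_1\in\mathbf C_1$. As $A_1$ is not adjacent to $B$, we can grow $(\boldsymbol\Gamma_2,\mathbf S_2,\mathbf C_2)$ from $A_1$. Pick $A_2\in\mathbf C_2$. This vertex is neither equal nor adjacent to $A_1$, so it lies outside the clique $\mathbf C_1\cup\mathbf S_1$ and therefore in $\boldsymbol\Gamma_1$. Thus both $\mathbf S_i$ are minimal separators of $A_1$ and $A_2$, and $\mathbf M_i\subseteq\mathbf C_i$. ∎

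### B.5 Proofs of Theorem 2 and Corollary 1

Let $\mathcal F$ be the subgraph of $\mathcal G^*$ induced by the siblings of $X$. It is undirected and chordal by (F3). We first show that, for disjoint sets of siblings,

$$\mathbf A\perp\mathbf B\mid\mathbf P\cup X\cup\mathbf S\iff\mathbf S\text{ separates }\mathbf A\text{ from }\mathbf B\text{ in }\mathcal F. \tag{4}$$

By (F4), take a DAG of the class with $pa(X)=\mathbf P$, so that every sibling is a child of $X$. Any other parent of a sibling is adjacent to $X$, since the undirected edge is in no v-structure. By (F3), that parent is not a child of $X$ in $\mathcal G^*$. So it is a sibling or a member of $\mathbf P$.

It follows that $an(X)$ and the siblings together form an ancestral set. In its moral graph, siblings have no neighbors other than siblings and $\mathbf P\cup X$. The edges among siblings are those of $\mathcal F$, because $\mathcal F$ contains no v-structure. So separation in $\mathcal F$ implies d-separation by (F1). Conversely, a shortest connecting path in $\mathcal F-\mathbf S$ has no chord, hence no collider, and is active. This proves (4). In the same DAG, two siblings are d-connected through $X$ whenever $X$ is not conditioned on.

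Now let $X$ be an implicit cause of $Y$. Then $Y$ is neither a parent nor a sibling of $X$. By (F5), there is a minimal set $\mathbf C$ of siblings such that

$$X\perp Y\mid\mathbf P\cup\mathbf C. \tag{5}$$

By minimality, every $U\in\mathbf C$ satisfies

$$X\not\perp Y\mid\mathbf P\cup(\mathbf C\setminus U). \tag{6}$$

The set $\mathbf C$ is not a clique. Otherwise (F4) would give a DAG of the class with $pa(X)=\mathbf P\cup\mathbf C$, and in that DAG (5) and (R3) would exclude every directed path from $X$ to $Y$.

Both certificates include the tests of Proposition 1 when $\mathbf P\ne\emptyset$. When $\mathbf P=\emptyset$, put $\mathbf K=\emptyset$. It then suffices to force the following property for some set $\mathbf W\ni X$:

$$\text{every vertex of }\mathbf W\text{ is a proper ancestor of a vertex of }\mathbf W\cup Y\cup\mathbf P. \tag{7}$$

Indeed, (R4) then gives $X\in an(Y\cup\mathbf P)$, and we know that $X\notin an(\mathbf P)$.

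*First certificate.* Choose non-adjacent $A_1,A_2\in\mathbf C$ and a minimal separator $\mathbf S$ of them in $\mathcal F$. Take (5), take (6) for each $U\in\mathbf C\setminus\mathbf S$, and take

$$A_1\perp A_2\mid\mathbf P\cup X\cup\mathbf S,\qquad A_1\not\perp A_2\mid(\mathbf P\cup X\cup\mathbf S)\setminus U\quad(U\in\mathbf S\cup X).$$

These outcomes hold by (4) and the remark following its proof. By (R2), they force (7) for $\mathbf W=\mathbf C\cup\mathbf S\cup X$. The total number of tests is at most

$$2+|\mathbf W|+|\mathbf K|+3\le|sib(X,\mathcal G^*)|+|\mathbf K|+6\le d+6. \tag{8}$$

*Second certificate.* Apply Lemma 3 to $\mathcal F$ and $\mathbf C$. Take (5), take (6) for each $U\in\mathbf M_1\cup\mathbf M_2$, and take $A_1\not\perp A_2\mid\mathbf P\cup\mathbf S_1$. For $i=1,2$, also take the following outcomes, which hold by (4):

$$\mathbf M_i\perp\mathbf C\setminus(\mathbf M_i\cup\mathbf S_i)\mid\mathbf P\cup X\cup\mathbf S_i, \tag{9}$$

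$$A_1\not\perp A_2\mid\mathbf P\cup X\cup(\mathbf S_i\setminus U)\quad(U\in\mathbf S_i).$$

Let $\mathbf W=\mathbf M_1\cup\mathbf M_2\cup\mathbf S_1\cup\mathbf S_2\cup X$, and consider any agreeing DAG. Statement (9) implies $A_1\perp A_2\mid\mathbf P\cup X\cup\mathbf S_i$. So (R2) gives the property in (7) for $X$ and for the vertices of $\mathbf S_1\cup\mathbf S_2$.

By (5), (6) and (R2), each $U\in\mathbf M_i$ is a proper ancestor of a vertex of $X\cup Y\cup\mathbf P\cup\mathbf C$. If that vertex lies in $\mathbf C\setminus(\mathbf M_i\cup\mathbf S_i)$, then by (9) and (R3) the directed path meets $\mathbf P\cup X\cup\mathbf S_i$. So (7) holds.

By (F3), $\mathbf K\cup X\cup\mathbf M_i\cup\mathbf S_i$ is a clique. The number of tests is therefore at most

$$4+2(\omega-1-|\mathbf K|)+|\mathbf K|+3\le2\omega+5.$$

For Corollary 1, the tests in B.3 and B.5 involve only $X$, $Y$, neighbors of $X$, and $\mathbf N$, and we have $|\mathbf N|\le2\Delta$. ∎

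### B.6 Proofs of Proposition 2 and Theorem 3

Let $\mathbf U$ be the cut of $A,B$ in a DAG of the class. It is ancestral, contains $A$ and $B$, and contains none of their common children. By (F1) and the definition of a cut,

$$A\perp B\mid\mathbf U\setminus\{A,B\},\qquad A\not\perp B\mid(\mathbf U\setminus\{A,B\})\cup T\quad(T\in\mathbf V\setminus\mathbf U). \tag{10}$$

By (R1), these $n-|\mathbf U|+1$ tests force $\mathbf U$ to be ancestral in every agreeing DAG over $\mathbf V$. Equivalent DAGs have the same common children of $A$ and $B$. So $\mathbf U$ is contained in the cut of $A,B$ in any equivalent DAG, and by symmetry the two cuts are equal.

*Proposition 2.* Apply Lemma 2 to $Z$. By (b), the cut of the resulting pair $A,B$ contains $an(\mathbf D)$, and it does not contain $Z$. Hence $X\notin an(\mathbf D)$. Since $X$ is a proper ancestor of $Z$, it lies in $\mathbf L$. Put $e=f(X)$, and extend an entry path of $X$ to

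$$U\to\cdots\to X\to Z_e\to\cdots\to Z_0,\qquad U\in\mathbf D.$$

The vertices before $X$ have $f>e$, so this path meets $pa(Z_e)$ only in $X$.

Let $\mathbf E=\{Z_0,\dots,Z_e\}$. By (a), the parents of $\mathbf E$ lie in $\mathbf E\cup pa(Z_e)$. Its children within $an(Z)$ lie in $\mathbf E$. So (F1) gives $U\perp Z\mid pa(Z_e)$.

Put $\mathbf R=pa(Z_e)\cap\mathbf D$, and choose a minimal $\mathbf K\subseteq pa(Z_e)\cap\mathbf L$ with $U\perp Z\mid\mathbf K\cup\mathbf R$. By (R3), $X\in\mathbf K$. Take this test, the $|\mathbf K|$ dependencies obtained by omitting one vertex of $\mathbf K$, and the tests (1) for $Z_i=X$.

In an agreeing DAG, (R2) and (R4) give $X\in an(Z\cup\mathbf N)$, and (R1) gives $X\notin an(\mathbf N)$. So $X\in an(Z)$. By (2), $\mathbf K\cup Z_e$ is a clique containing $X$, and the number of tests is $|\mathbf K|+3\le\omega+2$. This number is also at most $|an(Z,\mathcal G)|$, because that set contains $\mathbf K$, $A$, $B$ and $Z$. ∎

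*Theorem 3.* Let $X=X_0\to\cdots\to X_\ell=Y$ be a directed path in $\mathcal G^*$. Let $i$ be the least index such that some cut $\mathbf U$ contains $X_i$ but not $X_{i+1}$. If there is no such index, put $i=\ell$.

Every cut containing $X$ contains $X_i$. If $i\ge1$, the preceding proof therefore certifies $X\in an(X_i)$ with at most $|an(X_i,\mathcal G)|$ tests, for some $\mathcal G$ in the class. This settles the case $i=\ell$. If $i<\ell$, at most $|\mathbf U|$ tests have been used, since $\mathbf U$ is ancestral.

In that case $X_{i+1},\dots,X_\ell$ all lie outside $\mathbf U$, so $X_i\not\perp Y\mid\mathbf U\setminus X_i$. Add this test and the tests (10) for $\mathbf U$. The total is at most $n+2$.

In an agreeing DAG over $\mathbf V$, the set $\mathbf U$ is ancestral. By (F1), $X_i$ has a neighbor $W\notin\mathbf U$ in the moral graph of $\mathbf U\cup an(Y)$. The vertex $W$ is not a parent of $X_i$, so it is a child of $X_i$ or shares a child with it. In either case that child lies outside $\mathbf U$, hence in $an(Y)$. So $X_i\in an(Y)$, and $X\in an(Y)$.

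For a definite non-cause, the CPDAG is not complete, so $\omega+3\le n+2$. For an implicit cause with $\mathbf P\ne\emptyset$, the siblings of $X$, the set $\mathbf K$, and the vertices $X,Y,A,B$ of B.3 are disjoint. So (8) gives at most $n+2$ tests. If $\mathbf P=\emptyset$, the first certificate has at most $|sib(X,\mathcal G^*)|+3\le n+1$ tests. ∎

### B.7 Proof of Theorem 4

A test *distinguishes* two DAGs if its outcomes in them differ. In each case we give a DAG $\mathcal G$ and $k$ alternatives in which the relation fails, such that no test distinguishes $\mathcal G$ from two of them. Sets are d-separated exactly when all their pairs are. So a distinguishing test contains a distinguishing pair with the same conditioning set $\mathbf S$.

In (a) and (b), $\mathbf Q$ is a complete DAG on $k$ vertices. For $Q\in\mathbf Q$, we write $\mathbf Q'=\mathbf Q\setminus Q$.

**(a)** Let $\mathcal G$ have the edges $A\to C\leftarrow B$ and $C\to Y\to X$, and let every vertex of $\mathbf Q$ be a child of $C$ and a parent of $X$ and $Y$. The v-structure at $C$ forces $C\to Y$ and then $Y\to X$. So $X$ is a definite non-cause of $Y$.

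The alternative $\mathcal H_Q$ keeps $A\to C\leftarrow B$ and the edges within $\mathbf Q'$. Every vertex of $\mathbf Q'$ is a child of $C$ and a parent of $X$, $Y$ and $Q$. The remaining edges are $X\to Y\to Q\leftarrow C$.

In both graphs, $C$ is an ancestor of all vertices except $A$ and $B$, so $A\perp B\mid\mathbf S$ exactly when $\mathbf S=\emptyset$. Each of $A,B$ is separated from $W\notin\{A,B,C\}$ exactly when $C\in\mathbf S$ or $C\perp W\mid\mathbf S$. It therefore suffices to compare pairs in $\{C,X,Y\}\cup\mathbf Q$.

If some vertex of $\mathbf Q'$ is outside $\mathbf S$, every non-adjacent such pair is connected through it, in both graphs. If $\mathbf Q\subseteq\mathbf S$, then in both graphs the pairs $(X,Y)$ and $(C,Y)$ are dependent, and $C\perp X\mid\mathbf S$ exactly when $Y\in\mathbf S$. A distinguishing test thus has $\mathbf S\cap\mathbf Q=\mathbf Q'$, which determines $Q$.

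**(b)** Let $\mathcal G$ have the edges $X\to A\to Y$ and $X\to B\to Y$, and let every vertex of $\mathbf Q$ be a parent of $X,A,B,Y$. Every equivalent DAG contains $A\to Y\leftarrow B$ and none contains $A\to X\leftarrow B$, so $X$ is a definite cause of $Y$. The orders $(\mathbf Q,A,X,B,Y)$ and $(\mathbf Q,B,X,A,Y)$ give equivalent DAGs in which the only child of $X$ is $B$ and $A$, respectively. So the cause is implicit.

The alternative $\mathcal H_Q$ keeps the edges within $\mathbf Q'$ and makes every vertex of $\mathbf Q'$ a parent of $X,A,B,Y,Q$. Its remaining edges are

$$B\to X\to Q\leftarrow A\to Y\leftarrow B.$$

Here $X$ is not an ancestor of $Y$.

If some vertex of $\mathbf Q'$ is outside $\mathbf S$, all pairs are dependent in both graphs. If $\mathbf Q\subseteq\mathbf S$, paths through $\mathbf Q$ in $\mathcal G$ and through $\mathbf Q'$ in $\mathcal H_Q$ are blocked. What remains of each graph is a cycle on which $X,A,B$ are non-colliders and $Y$ is a childless collider. The extra collider $Q$ in $\mathcal H_Q$ is open, so all outcomes coincide. Again a distinguishing test has $\mathbf S\cap\mathbf Q=\mathbf Q'$.

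**(c)** Let $\mathcal G$ consist of $X\to Y\leftarrow W$ and a set $\mathbf T$ of $k$ mutually non-adjacent vertices, each a child of $X$, $Y$ and $W$. The v-structure makes $X$ an explicit cause of $Y$. For $T\in\mathbf T$, obtain $\mathcal H_T$ by deleting $X\to Y$ and the edges into $T$, and adding $X\leftarrow T\to Y$. Then $X$ is not an ancestor of $Y$.

We compare the pairs that are non-adjacent in at least one of the graphs. Below, $T'$ denotes a vertex of $\mathbf T\setminus T$.

- Two vertices of $\mathbf T$ are separated, in both graphs, exactly when $\{X,Y,W\}\subseteq\mathbf S$. For the necessity of $W$ in $\mathcal H_T$, use $T\to Y\leftarrow W\to T'$.
- The pairs $(X,Y)$ and $(X,W)$ are dependent in both graphs if some $T'\in\mathbf S$. If $\mathbf S\cap\mathbf T=\emptyset$, then in both graphs $(X,Y)$ is dependent, and $(X,W)$ is dependent exactly when $Y\in\mathbf S$.
- The pair $(W,T)$ is dependent in both graphs if some $T'\in\mathbf S$, since $T'$ opens $T\to Y\leftarrow W$.

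So a distinguishing test has either $\mathbf S\cap\mathbf T=\{T\}$, or $\mathbf S\cap\mathbf T=\emptyset$ with $W$ and $T$ on opposite sides. In the second case its outcome is dependence in $\mathcal G$, and hence independence in $\mathcal H_T$. No $T'$ can then be on the side opposite $W$, because $W\to T'$ is an edge of $\mathcal H_T$. In both cases the test determines $T$. ∎

### B.8 Proof of Proposition 3

**(a)** Let $\mathcal G$ consist of $X\to Y\leftarrow W$ and $n-3$ children of $Y$. Fix a certificate of pairwise tests. Let $\mathbf T_0$ be the children of $Y$ that are endpoints of some test, and let $\mathbf T_1$ be the other children.

For $T\in\mathbf T_1$, obtain $\mathcal H_T$ by replacing $X\to Y\to T$ with $X\leftarrow T\to Y$, and adding $X\to T'\leftarrow W$ for every $T'\in\mathbf T_1\setminus T$. Then $X$ is not an ancestor of $Y$.

Tests with both endpoints in $Y\cup W\cup\mathbf T_0$ do not distinguish the graphs. The endpoints are either adjacent in both, or separated in both exactly when $Y\in\mathbf S$.

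Consider a test with endpoint $X$ and $\mathbf S\cap\mathbf T_1\ne\{T\}$. In $\mathcal H_T$, either $X\leftarrow T\to Y$ or some $X\to T'\leftarrow Y$ is open. So, as in $\mathcal G$, the pair $(X,Y)$ is dependent, and $X$ is separated from a vertex of $\mathbf T_0$ exactly when $Y\in\mathbf S$. The pair $(X,W)$ is separated in both graphs if $\mathbf S=\emptyset$. Otherwise it is dependent in both, in $\mathcal H_T$ through $X\to T'\leftarrow W$ or $X\leftarrow T\to Y\leftarrow W$.

Hence every child $T$ of $Y$ is an endpoint of a test, or satisfies $\mathbf S\cap\mathbf T_1=\{T\}$ for a test with endpoint $X$. Each test accounts for at most two children, which gives the bound.

**(b)** Let $\mathcal G$ consist of the paths $X\to C\to Y$ for $C\in\mathbf C$, where $|\mathbf C|=d$. The edges at $X$ are undirected in the CPDAG and at most one of them can point to $X$, so $X$ is an implicit cause of $Y$. The only pairwise independencies are $X\perp Y\mid\mathbf C$, and $C\perp C'\mid\mathbf S$ with $X\in\mathbf S$ and $Y\notin\mathbf S$.

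Take at most $d/4$ pairwise tests. Let each test *mark* its endpoints in $\mathbf C$, and let each test $(X,Y\mid\mathbf S)$ with $\mathbf S\ne\mathbf C$ mark one vertex of $\mathbf C\setminus\mathbf S$. Each test marks at most two vertices. We can therefore assign a distinct unmarked vertex $R\in\mathbf C$ to every pair consisting of a test and a vertex $C$ that it marks.

Build $\mathcal H$ from the edges $X\to C$ for all marked $C$, together with one path for each such pair. With $\mathbf S$ the conditioning set of the test, the path is:

- $C\to R\leftarrow L\to Y$, with a new hidden vertex $L$, if $R\in\mathbf S$;
- $X\leftarrow R\to Y$, if $R\notin\mathbf S$ and the endpoints of the test are $X$ and $Y$;
- $C\leftarrow R\to Y$ otherwise.

All parents of $Y$ are sources other than $X$, so $X\notin an(Y)$.

Every tested dependence holds in $\mathcal H$. The pair $(X,C)$ is adjacent. The pairs $(C,Y)$ and $(X,Y)$ are connected by the path added for that test, preceded by $X\to C$ if necessary. A pair $(C,C')$ is connected through $X$ if $X\notin\mathbf S$, and by its two added paths if $Y\in\mathbf S$.

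Every tested independence also holds. A path from $X$ to $Y$ ends with $R\to Y$ or $C\to R\leftarrow L\to Y$, so it has a non-collider in $\mathbf C$. A path between marked vertices is $C\leftarrow X\to C'$ or passes through the childless collider $Y$. Hence the tests are not a robust certificate. ∎

### B.9 Proof of Proposition 4

Take a pairwise test $(A,B\mid\mathbf S)$ that involves $X$ but not $Y$. Order the vertices as $\mathbf S,A,B$, followed by the rest. Let $\mathcal H$ contain all forward edges except $A\to B$. Its only d-separation is $A\perp B\mid\mathbf S$, so no other test distinguishes it from a complete DAG.

The cut $\mathbf S\cup A\cup B$ contains $X$ but not $Y$, and it is ancestral throughout the class of $\mathcal H$. So $X\to Y$ holds throughout that class, and every certificate must contain this test. There are $\binom{n-1}22^{n-3}$ pairwise tests that do not involve $Y$, and at least half of them involve $X$. ∎

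### B.10 Proof of Corollary 2

Correctness follows from Definition 1 and Theorems 1–3. For the running time, start from any DAG in the candidate class. Whenever property (c) of Lemma 2 fails, the reversals in B.2 reduce $|an(Z)|$, so a spine is found within $n$ rounds. Every other minimal or maximal set in the constructions is used only through the fact that no single vertex can be removed or added, so it can be found greedily. There are at most $\binom n2$ cuts, and d-separation is decidable in polynomial time by (F1). ∎
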